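# Learning High-Order ARX Models under Heavy-Tailed Noise: The Limits of Order-Independent Error Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far error bounds for autoregressive models with exogenous inputs (ARX) can be made independent of the model order. Consider a model of order $q$ with $r$ channels, a transfer function with singular values in $[1-\lambda,1+\lambda]$, and i.i.d. noise with bounded $p$th moment for $p>2$. Each coefficient can be estimated from one trajectory of length $T$ with error $\widetilde{\mathcal O}(T^{-1/2})$, uniformly in $q$, once $T$ exceeds $qr+r^{p/(p-2)}$ up to logarithms. Our main result is that the product $qr$ cannot be avoided, even for one coefficient and Gaussian noise. For $T\ll(qr)^{1-1/(k+1)}$, every estimator has error at least $\lambda^{k+1}/2$. A Chebyshev iteration attains error $\mathcal O(\lambda^k)$ for $T\gg(qr)^{1-1/k}+q+r^{p/(p-2)}$. Hence both the thresholds and the base $\lambda$ are sharp.

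## 1 Introduction

Many identification methods begin by fitting an ARX model of high order, from which a predictor or a state-space model is extracted. The order $q$ must cover the memory of the plant, and it can far exceed the total number $r$ of inputs and outputs. Guarantees that do not deteriorate with $q$ are therefore valuable.

Yang and Shin (2026) recently bounded the error of ordinary least squares (OLS) by $\widetilde{\mathcal O}(r^{1/2}T^{-1/2+1/p})$ for noise with bounded $p$th moment. Their dimension factor is $r^{1/2}$, where earlier bounds have $(qr)^{1/2}$. The order still enters their system constants and burn-in time, and their Remark 3 suggests that its effect on the constants can be removed or neglected.

For the whole parameter matrix, a standard counting argument shows that a factor $q^{1/2}$ must remain (Proposition 1). That argument says nothing about a fixed coefficient, such as the direct effect of one input on one output at one lag. This leaves the following question: *Can a single ARX coefficient be learned at a cost that does not depend on the order?*

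We study this question for (i) arbitrary estimators, (ii) one trajectory started from rest, (iii) systems that are well conditioned at all frequencies, and (iv) noise with bounded $p$th moment for $p>2$. Items (ii) and (iv) are the setting of Yang and Shin. Item (iii) ensures that no system constant hides a dependence on $q$.

**Contributions.** We show that the error rate can be made independent of the order, while the burn-in time cannot.

Our main contribution is a lower bound. We construct Gaussian ARX models in which one specified coefficient has magnitude about $\lambda^{k+1}$, yet its sign cannot be determined from $T\ll(qr)^{1-1/(k+1)}$ samples. This holds even when $T$ is polynomially larger than both $q$ and $r$. Thus consistent estimation of one number requires $(qr)^{1-o(1)}$ samples, nearly as many as are needed for an entire row of the model.

We match this bound under heavy-tailed noise. When $T$ is large compared with $q$ and $r^{p/(p-2)}$, both of which are necessary, the minimax error is of order $\lambda^k$ throughout the range
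$$(qr)^{1-1/k}\ll T\ll (qr)^{1-1/(k+1)}.$$
Beyond $qr$ samples it is $T^{-1/2}$ up to a factor $\log^{1/2}T$. In that range it depends on neither $q$ nor $r$, and there is no factor $T^{1/p}$.

**Related Work.** Finite-sample bounds for high-order autoregressions mostly concern the full parameter (Ziemann et al., 2024; Yüksel et al., 2024; Liu et al., 2026). So do the lower bounds of Simchowitz et al. (2018), Jedra and Proutiere (2019), and Tsiamis and Pappas (2021). The hard instances in the last of these are poorly excited, whereas ours can have condition number arbitrarily close to one.

The closest results concern regression from $n$ independent samples with unknown design covariance in dimension $d$. Verzelen and Gassiat (2018) showed that an unknown covariance can prevent consistent estimation of the explained variance. Kong and Valiant (2018) gave polynomial-approximation estimators of the noise variance, with thresholds $n\approx d^{1-1/k}$, together with lower bounds. Lu (2026) gave matching bounds for linear functionals when $d$ is proportional to $n$. The form of our thresholds and the idea of approximating the inverse covariance by a polynomial come from this literature.

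Those results do not yield a dependence on the order. Independent samples embedded in an ARX model have dimension at most $r$, so they give no obstruction when $T\gg r$. The $qr$ lagged regressors have a shift-invariant covariance structure, in which a spike in a generic direction is not available. We therefore use a different construction, a causal cascade of random filters, and analyze it by coupling two posterior diffusions. To our knowledge, this is the first lower bound for a single ARX coefficient that is governed by the product $qr$.

The results can be compared as follows, where $\Delta$ is the estimation error.

- Ziemann et al. (2024): full ARX parameter; OLS; sub-Gaussian noise; $\Delta=\widetilde{\mathcal O}((qr/T)^{1/2})$.
- Liu et al. (2026): full scalar ARX parameter; OLS; $p>2$; $\Delta=\mathcal O_{\mathbb P}((q/T)^{1/2})$ plus truncation error, if $q^2\log q=o(T)$.
- Yang and Shin (2026): full ARX parameter; OLS; $p>2$; $\Delta=\widetilde{\mathcal O}(r^{1/2}T^{-1/2+1/p})$, with constants depending on $q$.
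- Kong and Valiant (2018): noise variance; independent samples; bounded condition number; $n\approx d^{1-\Theta(1/\log(1/\Delta))}$.
- **This work**: one ARX coefficient; all estimators; one trajectory; $p>2$; $\Delta\asymp\lambda^k$ between consecutive thresholds, and $\Delta=\widetilde\Theta(T^{-1/2})$ beyond $qr$.

**Organization.** Section 2 defines the problem. Section 3 presents the construction and the indistinguishability lemma. Section 4 states the lower and upper bounds, and Section 5 specializes them to polynomially growing orders. Section 6 concludes. The proofs are in Appendices A–E.

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm. Intervals of time indices contain only integers. For a finitely supported scalar or vector sequence $a$, we set
$$\widehat a(\omega)=\sum_t a(t)e^{\mathrm i\omega t},\qquad |a|_\infty=\sup_\omega\|\widehat a(\omega)\|.$$
Integrals over $\omega\in[0,2\pi]$ use the uniform probability measure. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\lambda,p,\kappa$ and may change from line to line.

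## 2 Problem Formulation

We consider the ARX model
$$y_t=\sum_{i=1}^q(A_iy_{t-i}+B_iu_{t-i})+Fw_t,\qquad u_t=Gw_t',\qquad t=0,\dots,T,\tag{1}$$
with all signals equal to zero for $t<0$. Here $y_t\in\mathbb R^{d_y}$ and $u_t\in\mathbb R^{d_u}$ are observed, and we take $d_y\ge d_u\ge1$. Let $r=d_y+d_u$ and $d=qr$. With $x_t=(y_t,u_t)$ and $\xi_t=(w_t,w_t')$, the model reads
$$x_t=\sum_{i=1}^q\Theta_ix_{t-i}+\Psi\xi_t,\qquad \Theta_i=\begin{bmatrix}A_i&B_i\\0&0\end{bmatrix},\qquad\Psi=\begin{bmatrix}F&0\\0&G\end{bmatrix}.$$
Put $\Theta(\zeta)=\sum_i\Theta_i\zeta^i$. The transfer function from $\xi$ to $x$ is $H(\zeta)=(I-\Theta(\zeta))^{-1}\Psi$.

We fix $\lambda\in(0,1)$, $p>2$, and $\kappa\ge2^{p/2}\kappa_p$, where $\kappa_p$ is the $p$th absolute moment of a standard normal variable.

**Assumption 1.** *The model (1) satisfies the following conditions.*

(a) **White noise:** *the $\xi_t$ are i.i.d. with zero mean and identity covariance.*

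(b) **Bounded $p$th moment:** $\mathbb E\|\xi_t\|^p\le\kappa r^{p/2}$.

(c) **Stability and conditioning:** *for $|\zeta|\le1$, the matrix $I-\Theta(\zeta)$ is invertible and the singular values of $H(\zeta)$ lie in $[1-\lambda,1+\lambda]$.*

By Jensen's inequality, standard Gaussian noise satisfies (b). We write $\chi=(1+\lambda)/(1-\lambda)$ for the condition number.

**Definition 1.** *The minimax error $\mathcal E(T)$ is the infimum of all $\epsilon$ with the following property. Each scalar entry $\vartheta$ of $A_1,B_1,\dots,A_q,B_q$ has an estimator $\widehat\vartheta(x_0,\dots,x_T)$ such that $\mathbb P[|\widehat\vartheta-\vartheta|\le\epsilon]\ge3/4$ for every model satisfying Assumption 1.*

**Generality of the Formulation.** Conditions (a) and (b) are those of Yang and Shin. After rescaling, (c) covers every stable ARX model with invertible $F$ and $G$, for some $\lambda$. It implies
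$$\|I-\Theta(\zeta)\|=\|\Psi H(\zeta)^{-1}\|\le\chi,\qquad|\zeta|\le1.\tag{2}$$
Their Assumption 3 therefore holds with $c_B=c_C=c_D=\chi$ and with the singular values of $F,G$ in $[1-\lambda,1+\lambda]$. Their stability constants cannot be uniform in $q$, because the $(q-1)$th power of the companion matrix always has norm at least one. For this reason our lower bounds do not contradict their theorems.

We first record four elementary limits, whose proofs are standard.

**Proposition 1.** *The following hold over the models in Assumption 1.*

(a) *If $d\ge C$ and $T\ge d\log d$, every estimator of the first row of $[\Theta_1\cdots\Theta_q]$ has error at least $c(d/T)^{1/2}$ with probability at least $1/2$, for some Gaussian model.*

(b) $\mathcal E(T)\ge cT^{-1/2}$.

(c) *If $T<q$, then $\mathcal E(T)\ge\lambda$, even for Gaussian noise and $\Psi=I$.*

(d) *If $T\le r^{p/(p-2)}/4$, then $\mathcal E(T)\ge\lambda$.*

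Parts (b)–(d) leave open that a coefficient can be learned at rate $T^{-1/2}$ after the additive burn-in time $q+r^{p/(p-2)}$. The next two sections rule this out.

## 3 Indistinguishability Lemma for Lower Bounds

Our hard instance has a scalar input $u$, then $k$ layers $x_1,\dots,x_k$ of $m$ outputs each, and a final scalar output $y$. In this section and in Appendices A and B, subscripts denote layers and time is written as an argument.

Fix a filter length $h$ and let $D=hm$. Draw independent vectors $V_j(i)\sim\mathcal N(0,I_m)$ for $1\le j\le k$ and $1\le i\le h$, and define
$$v_j(\zeta)=D^{-1/2}\sum_{i=1}^hV_j(i)\zeta^i,\qquad\widetilde v_j(\zeta)=\zeta^hv_j(1/\zeta)^\top.$$
Here $\zeta$ acts on signals as the unit delay, so $\widetilde v_j$ is the causal matched filter of $v_j$. Let $u,\xi_1,\dots,\xi_k,w$ be independent standard Gaussian white noises that start at time $0$. For a gain $\gamma\in(0,1]$ and a sign $s\in\{\pm1\}$, set
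$$f_0=u,\qquad x_j=\xi_j+\gamma v_jf_{j-1},\qquad f_j=\widetilde v_j\xi_j,\qquad y=w+s\gamma\zeta f_k.\tag{3}$$
The scalar signals $f_1,\dots,f_k$ are not observed.

The output $y$ is independent of $u$. However, predicting $y$ requires $\xi_k$, recovering $\xi_k$ from $x_k$ requires $\xi_{k-1}$, and so on down to $u$. As a result, (3) is an exact ARX model of order at most $2kh$ in which a coefficient from $u$ to $y$ is close to $(-1)^ks\gamma^{k+1}$.

Let $\mathbb P_s$ be the law of $(u,x_1,\dots,x_k,y)$ on $[0,T]$, averaged over the filters.

**Lemma 1.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $D\ge3$ and $T\ge2kh$, and suppose that*
$$\eta:=\ell\,(T/D)^{1/2}\le c_0,\qquad\text{where }\ell:=k\log D.$$
*Then, with probability at least $1-1/D$,*
$$\big|\|v_j(e^{\mathrm i\omega})\|^2-1\big|\le C_0\eta\quad\text{for all }j\text{ and }\omega.\tag{4}$$
*Moreover,*
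$$\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le C_0T^{1/2}(C_0\eta)^k.\tag{5}$$

Each layer shrinks the coefficient by the constant $\gamma$, but it shrinks the evidence about its sign by roughly $(T/D)^{1/2}$. The filter length and the number of channels enter this factor only through their product.

The proof is in Appendix A, and we outline it here. We compare the posterior law of $f_k$ given $(u,x_1,\dots,x_k)$ with its posterior law when $u$ is negated. A change in $f_{j-1}$ alters $f_j$ through both the inferred filter $v_j$ and the inferred noise $\xi_j$. A change of variables shows that these two effects cancel up to a factor $\eta$.

To exploit the cancellation, we run the Langevin diffusions of the two posteriors with the same Brownian motion. Deriving decay of correlations from such diffusions is a known method for convex potentials (Helffer and Sjöstrand, 1994; Funaki and Spohn, 1997). Our potential need not be convex. Instead we use that both diffusions are stationary, so that we only have to compare typical points.

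## 4 Minimax Bounds for Distributions with Bounded $p$th Moments

Lemma 1 gives the following lower bound. Since the noise is Gaussian, the bound also applies to the sub-Gaussian and sub-exponential classes considered by Yang and Shin.

**Theorem 1** (Lower Bound for One Coefficient). *Let $d=qr$ exceed an absolute constant, and let $1\le k\le\min\{q/2,\log d\}$ be an integer. If*
$$T\le d^{1-1/(k+1)}/\log^9d,\tag{6}$$
*then $\mathcal E(T)\ge\lambda^{k+1}/2$. This holds even if the noise is known to be Gaussian and $\Psi=I$.*

**A matching estimator.** Fix one output, denoted $y_t^\circ$. It satisfies $y_t^\circ=\theta^\top z_{t-1}+\psi^\top\xi_t$, where $z_{t-1}=(x_{t-1},\dots,x_{t-q})$ and $\theta^\top,\psi^\top$ are the corresponding rows of $[\Theta_1\cdots\Theta_q]$ and $\Psi$. By (2) and Parseval's identity, $\|\theta\|\le\chi$.

Let $n=\lfloor T/(2k)\rfloor$ and $\mathcal J_l=[(2l-1)n+1,\,2ln]$. We take one gradient step on each of these $k$ separated segments:
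$$\theta_0=0,\qquad\theta_l=\theta_{l-1}+\frac{\mu_l}{n}\sum_{t\in\mathcal J_l}z_{t-1}\big(y_t^\circ-z_{t-1}^\top\theta_{l-1}\big),\qquad l=1,\dots,k.\tag{7}$$
For short trajectories we use the classical Chebyshev step sizes (Golub and Varga, 1961),
$$\mu_l^{-1}=1+\lambda^2-2\lambda\cos\frac{(2l-1)\pi}{2k}.\tag{8}$$

**Theorem 2** (Upper Bounds for Bounded $p$th Moment). *There are constants $C_*,C$ with the following property. Suppose that Assumption 1 holds, $T\ge3$, and $T\ge Cq\log^3T$.*

(a) *Let $1\le k\le\log d$ and use the steps (8). If*
$$d^{1-1/k}\log^5d\le T\le d\qquad\text{and}\qquad T\ge C^kr^{p/(p-2)},\tag{9}$$
*then for each unit vector $a$, with probability at least $3/4$,*
$$|a^\top(\theta_k-\theta)|\le2\|\theta\|\lambda^k+2\lambda^{k+1}\le4\chi\lambda^k.$$

(b) *Let $k=\lceil C_*\log T\rceil$ and $\mu_l=1/10$. If $T\ge Cd\log T+C(r\log T)^{p/(p-2)}$, then for each orthogonal projection $\Pi$, with probability at least $3/4$,*
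$$\|\Pi(\theta_k-\theta)\|\le C\left(\frac{\operatorname{rank}(\Pi)\log T}{T}\right)^{1/2}.$$

Part (b) gives error $\widetilde{\mathcal O}(T^{-1/2})$ for one coefficient. For the $r$ coefficients of one lag in a row it gives $\widetilde{\mathcal O}(r^{1/2}T^{-1/2})$, which has the dimension factor of Yang and Shin with a constant free of $q$. For the whole row it matches Proposition 1(a) up to $\log^{1/2}T$.

The proof in Appendix C splits the empirical covariance into products of noise vectors at equal times and at distinct times. The second part needs only second moments, and it is the only part in which $d$ appears. The $p$th moment is used only for the first part. This is why the two burn-in times add.

**Main Result.** Combining Theorem 1 with Theorem 2(a) gives the minimax error directly.

**Theorem 3** (Minimax Error for One Coefficient). *Let $1\le k\le\min\{q/2,\log d\}$ and $T\ge Cq\log^3d+C^kr^{p/(p-2)}$. If*
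$$d^{1-1/k}\log^5d\ \le\ T\ \le\ d^{1-1/(k+1)}/\log^9d,$$
*then*
$$\tfrac12\lambda^{k+1}\le\mathcal E(T)\le4\chi\lambda^k.$$

The ratio of the two bounds depends only on $\lambda$.

**Remark 1.** The hard instances lie in the subclass where $\Psi=I$ and $\|H(\zeta)-I\|\le\lambda$ on the unit disk. There $\|\theta\|\le\lambda/(1-\lambda)$, so the minimax error over this subclass lies between $\lambda^{k+1}/2$ and $4\lambda^{k+1}/(1-\lambda)$. For $\lambda<1/9$ these intervals are disjoint for different $k$, so the error drops at each threshold.

**Remark 2.** ARX models are often fitted as an intermediate step toward Markov parameters. For Gaussian noise and $G=I$, an entry of any of the first $q$ Markov parameters is estimated by an input–output sample covariance with error $\mathcal O(T^{-1/2})$ once $T\ge2q$. Theorem 1 shows that an ARX coefficient can require polynomially more data.

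## 5 Special Case: Polynomially Growing Order

Let $r\to\infty$ and $q=\lceil r^\beta\rceil$ for a fixed $\beta>2/(p-2)$. Define
$$\nu_0=\frac{\max\{\beta,\ p/(p-2)\}}{1+\beta}<1,$$
so that $q+r^{p/(p-2)}=d^{\nu_0+o(1)}$.

**Corollary 1.** *Let $T=d^{\nu+o(1)}$. The following hold for large $r$.*

(a) *If $\nu<\nu_0$, then $\mathcal E(T)\ge\lambda$.*

(b) *If $\nu_0<\nu<1$ and $1/(1-\nu)$ is not an integer, then $\lambda^{k+1}/2\le\mathcal E(T)\le4\chi\lambda^k$ with $k=\lfloor1/(1-\nu)\rfloor$.*

(c) *If $\nu=1$ and $\log(d/T)/\log\log d\to+\infty$, then*
$$\mathcal E(T)=\lambda^{(1+o(1))\log d/\log(d/T)}.$$

(d) *If $\nu>1$, then $cT^{-1/2}\le\mathcal E(T)\le CT^{-1/2}\log^{1/2}T$.*

For example, let $p=4$, $q=r^2$, and $T=\lceil r^{2.6}\rceil$. The quantities $r^{1/2}T^{-1/2+1/p}$ and $q/T$ both tend to zero polynomially, yet $\mathcal E(T)\ge\lambda^8/2$. More generally, no burn-in time of the form $qr^{1-\epsilon}+\mathrm{poly}(r)$ with fixed $\epsilon>0$ guarantees consistency, for any estimator.

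## 6 Conclusion

For well-conditioned ARX models with $p>2$ noise moments, order-independent error bounds hold for individual coefficients at the parametric rate. They cannot begin before the trajectory length is almost $qr$. Below that length, the minimax error is a power of $\lambda$ whose exponent is set by the thresholds $(qr)^{1-1/k}$.

Several questions remain. We did not optimize the logarithmic factors, and we do not determine the error when $T$ is within a polylogarithmic factor of $qr$. Our hard instance uses many outputs and a coefficient at a lag comparable to $q$. Models with few outputs, or the first lags of a system started from rest, may be easier. Finally, we worked at a fixed confidence level and did not seek the optimal dependence on the failure probability.

## Appendix A: Proof of Lemma 1

All constants in this appendix are absolute. We use two classical facts here and below.

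**(F1)** If $a$ is supported on an interval of $n$ integers, then $|a|_\infty$ is at most twice the maximum of $\|\widehat a\|$ over $Cn$ equally spaced frequencies. This follows from Bernstein's inequality for trigonometric polynomials.

**(F2)** Restricting a sequence to an interval of $n$ integers convolves its transform with a Dirichlet kernel, whose $L^1$ norm is at most $C\log(2n)$.

### A.1 Reduction to full convolutions

Let $u$ be active on $[0,T]$, $\xi_j$ on $[0,T+(2j-1)h]$, and $w$ on $[0,T+2kh+1]$, and set them to zero elsewhere. Reveal the entire signals $u,x_j,y$ generated by (3). By causality their restriction to $[0,T]$ has law $\mathbb P_s$, so it suffices to prove (5) for this larger experiment.

Advance $x_j,\xi_j$ by $(j-1)h$ steps, $f_j$ by $jh$ steps, and $y,w$ by $kh+1$ steps. Then $f_j$ is supported on $I_j$, and $x_j,\xi_j$ are supported on $J_j$, where
$$I_j=[-jh,\,T+jh],\qquad J_j=[-(j-1)h,\,T+jh].$$
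These intervals have at most $3T$ points, and $I_{j-1}+[1,h]\subset J_j$. The noise $\xi_j$ is standard Gaussian on $J_j$, and $w$ is standard Gaussian on an interval containing $I_k$.

For a scalar sequence $f$, an $\mathbb R^m$-valued sequence $x$, and an $\mathbb R^m$-valued sequence $V$ on $[1,h]$, define
$$(\mathsf L_Vf)(t)=D^{-1/2}\sum_iV(i)f(t-i),\qquad(\mathsf K_xf)(i)=D^{-1/2}\sum_tf(t)x(t+i),$$
where $t\in\mathbb Z$ and $1\le i\le h$. Then $\langle x,\mathsf L_Vf\rangle=\langle V,\mathsf K_xf\rangle$, so $\mathsf L_V^*x=\mathsf K_x^*V$. The system becomes
$$f_0=u,\qquad x_j=\xi_j+\gamma\mathsf L_{V_j}f_{j-1},\qquad f_j=\mathsf L_{V_j}^*\xi_j,\qquad y=w+s\gamma f_k.\tag{10}$$

The transform of $\mathsf L_Vf$ is $D^{-1/2}\widehat V\widehat f$. Parseval's identity gives
$$|\langle x,\mathsf L_Vf\rangle|\le D^{-1/2}\|x\|\min\{|V|_\infty\|f\|,\ \|V\|\,|f|_\infty\}.\tag{11}$$
It also gives, for any ordering $(\alpha_1,\dots,\alpha_4)$ of $(V,f,V',f')$,
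$$|\langle\mathsf L_Vf,\mathsf L_{V'}f'\rangle|\le D^{-1}\|\alpha_1\|\,\|\alpha_2\|\,|\alpha_3|_\infty|\alpha_4|_\infty.\tag{12}$$
Finally, (F2) gives
$$|\mathsf K_{\mathsf L_Vf}f'|_\infty\le C\ell D^{-1}|V|_\infty|f|_\infty|f'|_\infty.\tag{13}$$

We call the standard Gaussian vector $X=(u,V_1,\dots,V_k,\xi_1,\dots,\xi_k)$ the *configuration*. Since $kT\le\eta^2D\le D$, its dimension is at most $6D^2$.

### A.2 The posterior and its gradient

Write $x=(x_1,\dots,x_k)$ and define
$$W_j=V_j-\gamma\mathsf K_{x_j}f_{j-1},\qquad\Delta_j=\mathsf L_{V_j}^*\mathsf L_{V_j}-\mathsf K_{x_j}^*\mathsf K_{x_j}.$$
The signal $f_{j-1}$ depends only on earlier layers. Hence the maps $(u,V,\xi)\mapsto(u,V,x)\mapsto(u,W,x)$ are triangular polynomial bijections with unit Jacobian. Substituting $\xi_j=x_j-\gamma\mathsf L_{V_j}f_{j-1}$ yields
$$f_j=\mathsf K_{x_j}^*W_j-\gamma\Delta_jf_{j-1}\tag{14}$$
and
$$\|V_j\|^2+\|\xi_j\|^2=\|W_j\|^2+\|x_j\|^2+\gamma^2\langle f_{j-1},\Delta_jf_{j-1}\rangle.$$
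Therefore the conditional density of $W$ given $(u,x)$ is proportional to
$$\exp\left(-\tfrac12\|W\|^2-\Phi(W;u,x)\right),\qquad\Phi=\frac{\gamma^2}{2}\sum_{j=1}^k\langle f_{j-1},\Delta_jf_{j-1}\rangle.\tag{15}$$

Let $g_j\in\mathbb R^{I_j}$ be the gradient with respect to $f_j$ of the terms $j+1,\dots,k$ of $\Phi$, with $x$ and $W_{j+1},\dots,W_k$ fixed. Thus $g_k=0$. Let $\Pi_j$ denote restriction to $I_j$.

Within layer $j$, abbreviate $V=V_j$, $f=f_{j-1}$, and $g=g_j$. By the chain rule, $\nabla_{W_j}\Phi$ and $g_{j-1}$ are the gradients in $W_j$ and $f$ of
$$\tfrac{\gamma^2}{2}\langle f,\Delta_jf\rangle+\langle g,\ \mathsf K_{x_j}^*W_j-\gamma\Delta_jf\rangle.$$
Here $g$ is held fixed, and $\Delta_j$ depends on $V=W_j+\gamma\mathsf K_{x_j}f$. The partial gradient of this expression in $V$ is
$$P_j=\gamma^2\mathsf K_{\mathsf L_Vf}f-\gamma\mathsf K_{\mathsf L_Vf}g-\gamma\mathsf K_{\mathsf L_Vg}f.$$
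With $a_j=\gamma^2f-\gamma g$ and $b_j=\mathsf K_{x_j}a_j-\gamma P_j$, we obtain
$$\nabla_{W_j}\Phi=\mathsf K_{x_j}g_j+P_j,\qquad g_{j-1}=\Pi_{j-1}\big(\mathsf L_V^*\mathsf L_Va_j-\mathsf K_{x_j}^*b_j\big).\tag{16}$$

**Symmetry.** The map $(u,V,\xi)\mapsto(-u,-V,\xi)$ preserves the law of $X$. It fixes $x$ and $\Phi$, and it negates every $f_j$, $W_j$, and $g_j$.

**A crude moment bound.** Let $\Lambda=2+\|X\|$. Since $|V|_\infty\le D^{1/2}\|V\|$, (11) gives $\|\mathsf L_V\|\le\|V\|$ and $\|\mathsf K_x\|\le\|x\|$. By (10) and (16), $\|f_j\|,\|x_j\|\le\Lambda^C$ and $\|g_{j-1}\|\le\Lambda^C(1+\|g_j\|)$. Hence $\|f_k\|+\sum_j\|\nabla_{W_j}\Phi\|\le\Lambda^{Ck}$. Gaussian moments in dimension at most $6D^2$ then give an absolute constant $C_3$ such that
$$\Big\|\,\|f_k\|+\sum_j\|\nabla_{W_j}\Phi\|\,\Big\|_{L^2}\le D^{C_3k}=e^{C_3\ell}.\tag{17}$$
We fix $C_1=2C_3+6$.

### A.3 Regular configurations

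The matrix $\mathbb E[\mathsf K_{\xi_j}^*\mathsf K_{\xi_j}]$ is diagonal. Its entry at $t$ is the fraction of $i\in[1,h]$ with $t+i\in J_j$, which equals one on $I_{j-1}$.

Let $C_2$ be a constant, chosen in Lemma 3 in terms of $C_1$. A configuration is *regular in layer $j$* if the following conditions hold.

- **(R1)** $\sup_\omega\big|D^{-1}\|\widehat V_j(\omega)\|^2-1\big|\le C_2\eta$.
- **(R2)** $\|\mathsf K_{\xi_j}^*\mathsf K_{\xi_j}-\mathbb E[\mathsf K_{\xi_j}^*\mathsf K_{\xi_j}]\|\le C_2\eta$, and each of the $m$ scalar channels $\xi_j^c$ satisfies $|\xi_j^c|_\infty\le C_2(T\ell)^{1/2}$.
- **(R3)** For $a\in\{f_{j-1},g_j\}$, we have $|a|_\infty\le C_2(T\ell)^{1/2}$ and $|\mathsf K_{\xi_j}a|_\infty\le C_2^2\ell T^{1/2}$.

It is *regular* if it is regular in every layer. From now on $C$ may depend on $C_2$, and $c_0$ is chosen last.

Suppose that layer $j$ is regular. Then $|V_j|_\infty\le2D^{1/2}$ and $\|\mathsf K_{\xi_j}\|\le2$. The sequences $f_{j-1},g_j,a_j$ have $|\cdot|_\infty$ norm at most $C\eta D^{1/2}$. By (12), the operator $\mathsf K_{x_j}-\mathsf K_{\xi_j}=\gamma\mathsf K_{\mathsf L_Vf}$ has norm at most $C\eta$. Also, (R1) says that $\|\mathsf L_V^*\mathsf L_V-I\|\le C_2\eta$. Together with (R2), these give
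$$\|\mathsf K_{x_j}\|\le3,\qquad\|\Pi_{j-1}\Delta_j\|=\|\Delta_j\Pi_{j-1}\|\le C\eta.\tag{18}$$
Since $b_j=\mathsf K_{\xi_j}a_j+\gamma\mathsf K_{\mathsf L_Vf}a_j-\gamma P_j$, (R3) and (13) give
$$|b_j|_\infty\le C\ell T^{1/2}+C\ell^2TD^{-1/2}\le C\eta D^{1/2}.\tag{19}$$

For two configurations $X,X'$, a dot denotes a difference, as in $\dot V_j=V_j-V_j'$.

**Lemma 2.** *If $X$ and $X'$ are both regular in layer $j$, then*
$$\|\dot P_j\|+\|\dot g_{j-1}\|\le C\eta\big(\|\dot V_j\|+\|\dot f_{j-1}\|+\|\dot g_j\|+\|\dot x_j\|\big).\tag{20}$$
*If in addition $\dot x_j=0$, then*
$$\|\dot V_j\|\le\|\dot W_j\|+3\|\dot f_{j-1}\|,\qquad\|\dot f_j\|\le C\|\dot W_j\|+C\eta\|\dot f_{j-1}\|.\tag{21}$$

*Proof.* Each term of $P_j$ is trilinear, so its difference is a sum of three terms with one dotted factor each. Pair such a term with a unit vector and apply (12), using Euclidean norms for the unit vector and the dotted factor. At least one of the two remaining factors is among $f,f',g,g'$, and this supplies the factor $\eta$. This bounds $\dot P_j$.

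Let $E=\mathsf L_V^*\mathsf L_V-\mathsf L_{V'}^*\mathsf L_{V'}$. The same argument shows that $\|Ea\|\le C\eta\|\dot V_j\|$ for $a\in\{a_j',f'\}$. Expanding (16) gives
$$\dot g_{j-1}=\Pi_{j-1}\big(\Delta_j\dot a_j+Ea_j'+\gamma\mathsf K_{x_j}^*\dot P_j-\mathsf K_{x_j}^*\mathsf K_{\dot x_j}a_j'-\mathsf K_{\dot x_j}^*b_j'\big).$$
The first three terms are controlled by (18) and the two bounds just proved. By (11), (18), and (19), the last two have norm at most $C\eta\|\dot x_j\|$. This proves (20).

If $\dot x_j=0$, then $\dot V_j=\dot W_j+\gamma\mathsf K_{x_j}\dot f_{j-1}$, and (14) gives
$$\dot f_j=\mathsf K_{x_j}^*\dot W_j-\gamma\Delta_j\dot f_{j-1}-\gamma Ef'.$$
Now (21) follows from (18) and the bound on $Ef'$. ∎

**Lemma 3.** *If $C_2$ is large enough and then $c_0$ is small enough, $X$ is regular with probability at least $1-e^{-C_1\ell}$.*

*Proof.* In this proof, $C'$ denotes constants that depend only on $C_1$. Each estimate below fails with probability at most $e^{-C''\ell}$, where $C''$ can be made as large as needed by increasing $C'$. Since $\ell\ge\log D$, union bounds over layers, channels, and the grids in (F1) are absorbed.

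*Condition (R1).* For fixed $\omega$, $D^{-1}\|\widehat V_j(\omega)\|^2$ is an average of $m$ independent variables with mean one and bounded sub-exponential norm. Bernstein's inequality bounds its deviation by $C'((\ell/m)^{1/2}+\ell/m)$. This is at most $C'\eta$, because $\ell/m=\ell h/D\le\eta^2$. Now apply (F1).

*Condition (R2).* Gaussian tails and (F1) give $|\xi_j^c|_\infty\le C'(T\ell)^{1/2}$. Write $\mathsf K_{\xi_j}^*\mathsf K_{\xi_j}=\sum_cY_c$ with $Y_c=\mathsf K_{\xi_j^c}^*\mathsf K_{\xi_j^c}$. These are independent positive semidefinite matrices of size at most $3T$, with $\sum_c\mathbb EY_c\preceq I$ and $\|Y_c\|\le|\xi_j^c|_\infty^2/D$.

Replace $Y_c$ by zero when the bound on its channel fails. The new summands have norm at most $R=C'T\ell/D=C'\eta^2/\ell$, and their matrix variance is at most $R$. By Cauchy–Schwarz, the mean of the sum changes by at most $CmT^2D^{-1}e^{-C''\ell/2}\le D^{-1/2}\le\eta$. The matrix Bernstein inequality (Tropp, 2012) bounds the probability of a deviation larger than $t$ by
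$$6T\exp\left(-\frac{t^2}{2R+2Rt/3}\right).$$
Taking $t=C'\eta$ proves (R2).

*Condition (R3).* We use the following form of Gaussian concentration. If $Z$ is standard Gaussian and the real function $\varphi$ is odd and $L$-Lipschitz on a symmetric closed set $S$, then
$$\mathbb P[Z\in S,\ |\varphi(Z)|>t]\le2e^{-t^2/(2L^2)}.\tag{22}$$
Indeed, extend $\varphi$ to an $L$-Lipschitz function on the whole space and take its odd part. The result is centered and $L$-Lipschitz, and it agrees with $\varphi$ on $S$. Then apply Wainwright (2019, Theorem 2.26).

Condition on noises $\xi$ that satisfy (R2) in every layer, and let $Z=(u,V)$. Let $S_j$ be the set of $Z$ for which (R1) holds in every layer and (R3) holds in the layers $j+1,\dots,k$. This set is closed and symmetric.

Every $f_l$ is $2$-Lipschitz in $Z$, since $f_0=u$ and $f_l=\mathsf K_{\xi_l}^*V_l$. For $l>j$, (11) shows that $x_l$ is $C$-Lipschitz on $S_j$. Starting from $g_k=0$, (20) shows by downward induction that $g_k,\dots,g_j$ are $1$-Lipschitz on $S_j$, provided $c_0$ is small.

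Thus each $a\in\{f_{j-1},g_j\}$ is odd and $2$-Lipschitz on $S_j$. The number $\widehat a(\omega)$ is a linear functional of $a$ with norm at most $(3T)^{1/2}$. Channel $c$ of the transform of $\mathsf K_{\xi_j}a$ at $\omega$ is a linear functional of $a$ with norm at most
$$h^{1/2}\|\mathsf K_{\xi_j^c}\|\le C_2(T\ell/m)^{1/2}.$$
Apply (22) to the real and imaginary parts, use (F1), and sum the squares over the $m$ channels. Outside a subset of $S_j$ of the required small probability,
$$|a|_\infty\le C'(T\ell)^{1/2},\qquad|\mathsf K_{\xi_j}a|_\infty\le C'C_2\ell T^{1/2}.$$
For $C_2\ge C'$ this is (R3) in layer $j$. Summing the probabilities of $S_j\setminus S_{j-1}$ over $j$ completes the proof. ∎

Lemma 3 and (R1) prove (4).

### A.4 Coupling of the two posteriors

Suppose that $U$ is smooth on a Euclidean space and $e^{-U}$ is integrable. Then the diffusion $\mathrm dW=-\nabla U\,\mathrm d\tau+\sqrt2\,\mathrm d\mathcal B$ does not explode, and it preserves the probability law proportional to $e^{-U}$. Non-explosion is the finite-volume case of the volume criterion for stochastic completeness (Grigor'yan, 2009, Chapter 11), and invariance follows by reversibility.

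Sample $(u,W,x)$ from the model. Using a single independent Brownian motion $\mathcal B$, run
$$\begin{aligned}\mathrm dW(\tau)&=-\big(W(\tau)+\nabla\Phi(W(\tau);u,x)\big)\mathrm d\tau+\sqrt2\,\mathrm d\mathcal B,&W(0)&=W,\\ \mathrm dW'(\tau)&=-\big(W'(\tau)+\nabla\Phi(W'(\tau);-u,x)\big)\mathrm d\tau+\sqrt2\,\mathrm d\mathcal B,&W'(0)&=-W.\end{aligned}$$
Let $X(\tau)$ and $X'(\tau)$ be the configurations corresponding to $(u,W(\tau),x)$ and $(-u,W'(\tau),x)$. By (15) and the symmetry in A.2, both diffusions start in their invariant laws given $(u,x)$. Hence each of $X(\tau)$ and $X'(\tau)$ is standard Gaussian for every $\tau$. Their differences satisfy $\dot x=0$ and $\dot f_0=2u$.

Let $\rho=\epsilon/\eta$ for a small absolute constant $\epsilon\le1$, and require $c_0\le\epsilon$. Then $1\le\rho^k\le D^{k/2}\le e^\ell$. For a family $\alpha=(\alpha_j)$, write
$$[\alpha]=\sum_{j=1}^k\rho^j\|\dot\alpha_j\|.$$

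**When both configurations are regular.** Multiply (20) and (21) by $\rho^j$ and sum over $j$. Since $\eta\le\eta\rho=\epsilon$ and $g_k=0$, we get
$$[f]\le C[W]+C\epsilon\big(\|u\|+[f]\big),\qquad[P]+[g]\le C\epsilon\big([W]+\|u\|+[f]+[g]\big).$$
By (16) and (18), $[\nabla\Phi]\le3[g]+[P]$. For small enough $\epsilon$, it follows that
$$[f]\le C\big([W]+\|u\|\big),\qquad[\nabla\Phi]\le\tfrac12[W]+\|u\|.\tag{23}$$

**When one configuration is not regular.** At each time this event has probability at most $2e^{-C_1\ell}$. By (17) and Cauchy–Schwarz, its contribution to either $\mathbb E[\nabla\Phi]$ or $\rho^k\mathbb E\|\dot f_k\|$ is at most
$$2e^\ell e^{C_3\ell}(2e^{-C_1\ell})^{1/2}\le1.\tag{24}$$

### A.5 Final bound

Let $M(\tau)$ be the expectation of $[W]$ at time $\tau$. It is bounded in $\tau$ by stationarity. The Brownian terms cancel in $W(\tau)-W'(\tau)$, so variation of constants with (23) and (24) gives
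$$M(\tau)\le e^{-\tau}M(0)+\int_0^\tau e^{-(\tau-\sigma)}\left(\tfrac12M(\sigma)+\mathbb E\|u\|+1\right)\mathrm d\sigma.$$
Hence $\limsup_{\tau\to\infty}M(\tau)\le2\mathbb E\|u\|+2\le CT^{1/2}$. Applying (23) and (24) again gives
$$\limsup_{\tau\to\infty}\mathbb E\|\dot f_k(\tau)\|\le CT^{1/2}\rho^{-k}.\tag{25}$$

For every $\tau$, the triple $(u,x,f_k(\tau))$ has the law of $(u,x,f_k)$. The triple $(u,x,f_k'(\tau))$ has the same law as at time zero, which is the law of $(u,x,-f_k)$. Thus $(u,x,w+\gamma f_k(\tau))$ and $(u,x,w+\gamma f_k'(\tau))$ realize the experiments with $s=+1$ and $s=-1$.

Two Gaussian laws with identity covariance have total variation distance at most the distance between their means. Therefore $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le\mathbb E\|\dot f_k(\tau)\|$ for every $\tau$, and (25) proves (5). ∎

## Appendix B: Proof of Theorem 1

By Proposition 1(c), we may assume $T\ge q$. Then (6) gives $r\ge\log^9d$. Set
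$$h=\lfloor q/(2k)\rfloor\ge q/(4k),\qquad m=\lfloor(d_y-1)/k\rfloor\ge r/(4k).$$
Thus $T\ge2kh$ and $d/(16k^2)\le D\le d$. By (6) and $k\le\log d$,
$$\eta^2\le16\,(T/d)\log^6d\le16\,d^{-1/(k+1)}\log^{-3}d.$$
It follows that $k\eta\le4\log^{-1/2}d$ and $T(C_0\eta)^{2k}\le(16C_0^2\log^{-3}d)^k$. For large $d$, Lemma 1 applies and gives $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le1/4$. We take $\gamma=\lambda/(1+C_0\eta)$ and fill the unused channels with independent standard Gaussian white noise.

**Verifying the ARX form.** Order the blocks as $(u,x_1,\dots,x_k,y)$ and number them $0,\dots,k+1$. The transfer function of (3) is $H=I+N$, where the nonzero blocks of $N$ are
$$N_{1,0}=\gamma v_1,\qquad N_{j,j-1}=\gamma v_j\widetilde v_{j-1}\ \ (2\le j\le k),\qquad N_{k+1,k}=s\gamma\zeta\widetilde v_k.$$
Since $N^{k+2}=0$,
$$\Theta(\zeta):=I-H(\zeta)^{-1}=-\sum_{l=1}^{k+1}(-N(\zeta))^l.$$
Each nonzero block of $\Theta$ is, up to sign, a product of consecutive blocks of $N$. Hence $\Theta$ is a polynomial of degree at most $2kh\le q$. It vanishes at $\zeta=0$, and its input rows are zero. So (3) is a model of the form (1), started from rest, with $\Psi=I$.

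**Verifying Assumption 1.** The matrix $N$ has at most one nonzero block in each block row and column. On the event (4), $\|N(\zeta)\|\le\gamma(1+C_0\eta)=\lambda$ on the unit circle, and therefore on the disk by the maximum principle. This gives Assumption 1(c). Parts (a) and (b) hold because the noise is Gaussian.

**The hidden coefficient.** On the unit circle, $\widetilde v_jv_j=\zeta^h\|v_j\|^2$. The coefficient from $u$ to $y$ at lag $kh+1$ is therefore
$$\vartheta=(-1)^ks\gamma^{k+1}\int\prod_{j=1}^k\|v_j(e^{\mathrm i\omega})\|^2\,\mathrm d\omega.$$
On the event (4), its sign is $(-1)^ks$. For large $d$ it also satisfies
$$|\vartheta|\ge\lambda^{k+1}(1-C_0\eta)^{2k+1}\ge\lambda^{k+1}/2.$$

Suppose that $\mathcal E(T)<\lambda^{k+1}/2$. Then the sign of an estimator of $\vartheta$ identifies $s$ with probability at least $\frac34(1-1/D)$ under each of $\mathbb P_+$ and $\mathbb P_-$. This forces $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\ge\frac32(1-1/D)-1>1/4$, a contradiction. ∎

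## Appendix C: Proof of Theorem 2

Set $b=r(20\kappa T)^{2/p}$. Since $n\ge T/(4k)$,
$$b/n\le Ck\big(r^{p/(p-2)}/T\big)^{1-2/p}.\tag{26}$$
The hypotheses of either part therefore give $b\le n$. They also give $q,r\le T$, so $d\le T^2$. Taking $C_*\ge2$, we have $k\le2C_*\log T$ in both parts.

By Markov's inequality, the event $\mathcal A=\{\max_{t\le T}\|\xi_t\|^2\le b\}$ has probability at least $9/10$. Let $S_t=\xi_t\xi_t^\top\mathbf 1\{\|\xi_t\|^2\le b\}$. Then
$$0\preceq I-\mathbb ES_t\preceq\kappa r^{p/2}b^{1-p/2}I=\frac{b}{20T}I.\tag{27}$$

### C.1 Truncation of the impulse response

The matrix $Q=H^{-1}$ is a polynomial of degree at most $q$, bounded by $(1-\lambda)^{-1}$ on the unit disk. Bernstein's inequality and the maximum principle give $\|Q'(\zeta)\|\le Cq|\zeta|^{q-1}$ for $|\zeta|\ge1$. Hence the least singular value of $Q$ is at least $1/4$ for $|\zeta|\le1+c/q$. By Cauchy's estimate, the Taylor coefficients of $H$ satisfy $\|H_j\|\le Ce^{-cj/q}$.

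Let $\overline H=\sum_{j=0}^{n-q}H_j\zeta^j$ and $\epsilon_H=\sum_{j>n-q}\|H_j\|$. The condition $T\ge Cq\log^3T$ makes $n/q$ an arbitrarily large multiple of $k\log T$. Thus $\epsilon_H\le T^{-C'k}$ for any prescribed constant $C'$.

Replacing $H$ by $\overline H$ turns $z_{t-1}$ into
$$\overline z_{t-1}=\sum_{j=1}^nM_j\xi_{t-j},$$
where the $i$th block of $M_j\in\mathbb R^{d\times r}$ is $\overline H_{j-i}$. We set $M_j=0$ for all other $j$. For $t\in\mathcal J_l$, the pair $(\overline z_{t-1},\xi_t)$ uses only the noise in $((2l-2)n,\,2ln]$. Different segments are therefore independent.

The error $\theta-\theta_l$ evolves by the affine maps
$$e\mapsto e-\frac{\mu_l}{n}\sum_{t\in\mathcal J_l}z_{t-1}\big(z_{t-1}^\top e+\psi^\top\xi_t\big).$$
Define $e_0=\theta,e_1,\dots,e_k$ by the same maps, with $z$ replaced by $\overline z$ and each product $\xi_s\xi_s^\top$ replaced by $S_s$. On $\mathcal A$, the coefficients of both families of maps are bounded by $T^C$ and differ by at most $T^C\epsilon_H$. Hence
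$$\|\theta-\theta_k-e_k\|\le T^{Ck}\epsilon_H\le1/T\quad\text{on }\mathcal A.\tag{28}$$

### C.2 Decomposition of one step

View $e\in\mathbb R^d$ as an $\mathbb R^r$-valued sequence on $[1,q]$. Put $e^\sharp(j)=M_j^\top e$, whose transform is $\overline H(e^{\mathrm i\omega})^\top\widehat e(\omega)$. Let $e^\flat$ equal $e^\sharp$, except that $e^\flat(0)=\psi$. Separating equal and distinct noise times gives
$$e_l=(I-\mu_l\Gamma_l)e_{l-1}-\mu_lZ_l(e_{l-1}),\tag{29}$$
where
$$\Gamma_l=\frac1n\sum_s\sum_{t\in\mathcal J_l}M_{t-s}S_sM_{t-s}^\top,\qquad Z_l(e)=\frac1n\sum_{t\in\mathcal J_l}\sum_{s\ne s'}M_{t-s}\xi_s\,\xi_{s'}^\top e^\flat(t-s').$$
The vector $\psi$ contributes no equal-time term because $M_0=0$. For a random sequence $e$, define
$$|e|_*=\sup_\omega\big(\mathbb E\|\widehat e(\omega)\|^2\big)^{1/2}.$$

**Bounds on the equal-time term.** Define the symmetric matrix $\Gamma$ by $e^\top\Gamma e=\int\|H(e^{\mathrm i\omega})^\top\widehat e(\omega)\|^2\,\mathrm d\omega$. Its spectrum lies in $[(1-\lambda)^2,(1+\lambda)^2]$, and $\|\sum_jM_jM_j^\top-\Gamma\|\le C\epsilon_H$. Since $\mathbb E\Gamma_l=\sum_jM_j(\mathbb ES_0)M_j^\top$, (27) gives
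$$cI\preceq\mathbb E\Gamma_l\preceq5I,\qquad\|\mathbb E\Gamma_l-\Gamma\|\le Cb/T.\tag{30}$$
The summands of $\Gamma_l$ indexed by $s$ are independent and lie between $0$ and $(5b/n)I$. Therefore
$$\mathbb E(\Gamma_l-\mathbb E\Gamma_l)^2\preceq(5b/n)\,\mathbb E\Gamma_l,\qquad\mathbb E\Gamma_l^2\preceq10\,\mathbb E\Gamma_l.\tag{31}$$
It follows that
$$\mathbb E(I-\mu_l\Gamma_l)^2\preceq\varrho^2I.\tag{32}$$
In part (a), $\varrho$ is a constant, since $\mu_l\le(1-\lambda)^{-2}$. In part (b), the left side is at most $I-\mathbb E\Gamma_l/10$, so we can take $\varrho<1$ depending only on $\lambda$.

If $e$ is independent of segment $l$, we also have
$$|\Gamma_le|_*\le C\log^2T\,|e|_*.\tag{33}$$
To see this, let $\phi_s$ be the restriction of $e^\sharp$ to $\mathcal J_l-s$. By (F2) and Minkowski's inequality, $|\phi_s|_*\le C\log T\,|e|_*$. Let $\phi=n^{-1}\sum_sS_s\phi_s$, a sum of at most $2n$ terms. Split each $S_s$ into its mean and its centered part. Independence and $\mathbb ES_s^2\preceq bI$ give
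$$|\phi|_*\le\big(2+(2b/n)^{1/2}\big)\max_s|\phi_s|_*.$$
Finally, $\Gamma_le=\sum_jM_j\phi(j)$ is the restriction to $[1,q]$ of the sequence with transform $\overline H(e^{-\mathrm i\omega})\widehat\phi(\omega)$. A second use of (F2) proves (33).

**Bounds on the distinct-time term.** If $a$, $e$, and the noise of segment $l$ are mutually independent, then
$$\mathbb E\big(a^\top Z_l(e)\big)^2\le\frac Cn\,\mathbb E\|a\|^2\,(1+|e|_*)^2.\tag{34}$$
Indeed, $a^\top Z_l(e)=n^{-1}\sum_{s\ne s'}\xi_s^\top X_{ss'}\xi_{s'}$, where $X_{ss'}=\sum_{t\in\mathcal J_l}a^\sharp(t-s)e^\flat(t-s')^\top$. Terms with different unordered pairs $\{s,s'\}$ are orthogonal. So the second moment given $a$ and $e$ is at most $2n^{-2}\sum_{s,s'}\|X_{ss'}\|_F^2$.

With $\mathcal D(\omega)=\sum_{t\in\mathcal J_l}e^{-\mathrm i\omega t}$, Parseval's identity gives
$$\sum_{s,s'}\|X_{ss'}\|_F^2=\iint|\mathcal D(\omega+\omega')|^2\,\|\widehat{a^\sharp}(\omega)\|^2\,\|\widehat{e^\flat}(\omega')\|^2\,\mathrm d\omega\,\mathrm d\omega'.$$
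Taking expectations and using $\int|\mathcal D|^2=n$ proves (34).

### C.3 Combining the steps

Let $R_{j,l}=(I-\mu_j\Gamma_j)\cdots(I-\mu_{l+1}\Gamma_{l+1})$, with $R_{j,j}=I$. Iterating (29) gives
$$e_j=R_{j,0}\theta-\sum_{l=1}^j\mu_lR_{j,l}Z_l(e_{l-1}).$$
For deterministic $a$, the vector $R_{j,l}^\top a$, the vector $e_{l-1}$, and segment $l$ are mutually independent. By (32) and (34),
$$\|a^\top(e_j-R_{j,0}\theta)\|_{L^2}\le Cn^{-1/2}\|a\|\Sigma_j,\qquad\Sigma_j:=\sum_{l=1}^j\varrho^{j-l}(1+|e_{l-1}|_*).\tag{35}$$
Each of the $r$ coordinates of $\widehat e_j(\omega)$ is a linear functional of norm $q^{1/2}$. Thus (35) gives $|e_j|_*\le|R_{j,0}\theta|_*+C(d/n)^{1/2}\Sigma_j$. Consequently $\Sigma_0=0$ and
$$\Sigma_{j+1}\le\big(\varrho+C(d/n)^{1/2}\big)\Sigma_j+1+|R_{j,0}\theta|_*.\tag{36}$$

**Proof of part (a).** Let $\mathcal T_k$ be the $k$th Chebyshev polynomial. The steps (8) satisfy
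$$\prod_{l=1}^k(1-\mu_lx)=\frac{\mathcal T_k\big((1+\lambda^2-x)/(2\lambda)\big)}{(\lambda^k+\lambda^{-k})/2},$$
because both sides have the same roots and equal one at $x=0$. Hence $\overline e:=\prod_l(I-\mu_l\Gamma)\theta$ has norm at most $2\lambda^k\|\theta\|$.

Replace the factors of $R_{k,0}$ by $I-\mu_l\Gamma$ one at a time. By (30)–(32),
$$\|R_{k,0}\theta-\overline e\|_{L^2}\le C^k(b/n)^{1/2}\le\lambda^{k+1}/10.$$
The last inequality follows from (26) when the constant in (9) is large enough.

By (2), $|\theta|_\infty\le1+\chi$. So (33) gives $|R_{j,0}\theta|_*\le C(C\log^2T)^j$, and (36) gives
$$\Sigma_k\le Ck\big(C\log^2T+C(d/n)^{1/2}\big)^{k-1}.$$
Using (35), $n\ge T/(4k)$, $k\le\log d$, and (9), we obtain for a unit vector $a$
$$\|a^\top(e_k-R_{k,0}\theta)\|_{L^2}+\frac1T\le(C\log^2d)^k\left(\frac{d^{k-1}}{T^k}\right)^{1/2}\le\big(C\log^{-1/2}d\big)^k.$$
This is at most $\lambda^{k+1}/10$, since $d\ge T$ is large. Apply Markov's inequality to the two $L^2$ bounds and use (28). The claim follows with failure probability at most $1/10+2/100<1/4$.

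**Proof of part (b).** The hypothesis $T\ge Cd\log T$ ensures that $\varrho+C(d/n)^{1/2}\le\varrho_1:=(1+\varrho)/2<1$. By (32), $\|R_{j,0}\theta\|_{L^2}\le\chi\varrho^j$, so $|R_{j,0}\theta|_*\le\chi q^{1/2}\varrho^j$. Then (36) gives
$$\Sigma_k\le C+Ckq^{1/2}\varrho_1^{k-1}.$$
Choose $C_*$, depending only on $\lambda$, so that $\Sigma_k\le C$ and $\chi\varrho^k\le1/T$. By (35), $\|a^\top e_k\|_{L^2}\le Cn^{-1/2}$ for every unit vector $a$. Summing over an orthonormal basis of the range of $\Pi$ gives $\mathbb E\|\Pi e_k\|^2\le C\operatorname{rank}(\Pi)/n$. Markov's inequality and (28) complete the proof. ∎

## Appendix D: Proof of Corollary 1

Part (a) follows from Proposition 1(c) and (d). In part (b), the integer $k$ is fixed and $1-1/k<\nu<1-1/(k+1)$, so Theorem 3 applies. Part (d) follows from Proposition 1(b) and Theorem 2(b).

For part (c), let $L=\log d$ and $L'=\log(d/T)$. Apply Theorem 1 with
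$$k+1=\lceil L/(L'-9\log L)\rceil,$$
and Theorem 2(a) with
$$k=\lfloor L/(L'+5\log L)\rfloor.$$
These choices give (6) and the first condition in (9), respectively. Both values of $k$ equal $(1+o(1))L/L'$, tend to infinity, and are $o(L)$. In particular $k\le q/2$ and $C^k=d^{o(1)}$. The remaining hypotheses hold because $\nu_0<1$. ∎

## Appendix E: Proof of Proposition 1

In all the models below, $\Psi=I$ and only the first output is regressed on the past. Its regressors are the other $r-1$ channels, which are white. If $\theta$ is its coefficient sequence, then $\|H-I\|\le|\theta|_\infty$ on the unit disk. So Assumption 1(c) holds whenever $|\theta|_\infty\le\lambda$. For Gaussian noise, the Kullback–Leibler divergence between two such models is at most $T\|\theta-\theta'\|^2/2$.

**(a)** Let $d'=q(r-1)\ge d/2$ and $\epsilon=c(d/T)^{1/2}$, and consider the vectors $\theta\in\{\pm\epsilon/\sqrt{d'}\}^{d'}$. By Hoeffding's inequality and (F1), at least half of them satisfy $|\theta|_\infty\le C\epsilon\log^{1/2}d\le\lambda$. A Hamming ball of radius $d'/4$ contains at most a fraction $e^{-d'/8}$ of the cube. Greedy selection therefore gives at least $e^{d'/8}/2$ admissible vectors at mutual distance at least $\epsilon$. Their pairwise divergences are at most $2T\epsilon^2=2c^2d$. For small $c$ and large $d$, Fano's inequality shows that the error is at least $\epsilon/2$ with probability at least $1/2$ for one of them.

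For the other parts we use the two-point bound: if two models have coefficients $\pm\epsilon$ and total variation distance less than $1/2$, then $\mathcal E(T)\ge\epsilon$.

**(b)** Take Gaussian noise and $(B_1)_{11}=\pm cT^{-1/2}$, and apply Pinsker's inequality.

**(c)** Take Gaussian noise and $(B_q)_{11}=\pm\lambda$. The two trajectories coincide before time $q$.

**(d)** Let $\varpi=r^{-p/(p-2)}$. Let the first input equal $\pm\varpi^{-1/2}$ with probability $\varpi/2$ each, and zero otherwise. Let all other noise coordinates be independent standard Gaussians. The first input has variance one and $p$th absolute moment $r^{p/2}$, so
$$\mathbb E\|\xi_t\|^p\le2^{p/2-1}(1+\kappa_p)r^{p/2}\le\kappa r^{p/2}.$$
Take $(B_1)_{11}=\pm\lambda$. With probability at least $1-T\varpi\ge3/4$, the first input vanishes at the times $0,\dots,T-1$, and then the two trajectories coincide. ∎
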